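\documentclass{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand\code{{\cal C}}
\newcommand\Nc{{\cal N}}
\newcommand\Tc{{\cal T}}
\newcommand\Sc{{\cal S}}

\begin{document}

\title{A Short Proof That the Asymptotic Generalized Poor-Verd\'u Bound Is Exponentially Tight for the BSC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymptotic generalized Poor-Verd\'u lower bound is considered for block
codes with at least two codewords, all distinct, used over the memoryless binary
symmetric channel with crossover probability $0<p<\frac12$. For equiprobable
codewords, its known exponential tightness, at zero and positive rates alike, is
proved in a few lines. A refinement of the argument shows that, under any input
distribution, the minimum error probability is at most $1+2(1-p)/p$ times the
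bound, regardless of the blocklength.
\end{abstract}

\section{Introduction}

Poor and Verd\'u \cite{pv} bounded the error probability of multihypothesis
testing from below in terms of the posterior distribution, and Chen and Alajaji
\cite{gpv} generalized their bound by tilting that distribution. Chang, Chen,
Alajaji and Han \cite{zero} identified the asymptotic form of the generalized
bound: it is the probability that some hypothesis has a strictly larger
posterior than the true one.

Let a code of blocklength $n$ with $M_n\ge2$ distinct equiprobable codewords be
sent over the memoryless binary symmetric channel (BSC) with crossover
probability $0<p<\frac12$, and set $q\triangleq(1-p)/p$. Write $a_n$ for the
minimum error probability and $b_n$ for the asymptotic bound. The main theorem
of \cite{zero} states that every sequence of such codes satisfies
\begin{equation}
\limsup_{n\to\infty}\frac1n\log\frac{a_n}{b_n}
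\le\limsup_{n\to\infty}\frac1n\log M_n,\label{target}
\end{equation}
so that the bound is exponentially tight at rate zero. Its proof estimates the
tie and error probabilities of each pair of codewords through binomial sums and
then applies a union bound. The same authors later covered all rates by showing
that $a_n\le(1+qn)b_n$ \cite{ties}. They observed that flipping one output bit
turns a decoder tie into a strict error \cite[Sec.~III-A]{ties}. To keep the
resulting sets of errors disjoint, they decomposed the ties in three successive
stages and enumerated the final pieces. Chang, Chen and Alajaji \cite{prior}
extended this method to arbitrary input distributions, with $1+2qn$ in place of
$1+qn$.

In this paper, we keep the bit flip of \cite{ties} and observe that disjointness
is unnecessary. A binary $n$-tuple has only $n$ neighbors, so however the
flipped bits are chosen, no strict error is produced more than $n$ times. This
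alone proves \eqref{target}, and also the stronger inequality of \cite{ties}
with the same constant. No binomial sums or decompositions of the ties are
needed, and no earlier result is invoked.

We then show, by counting the same flips inside each decoding region, that
$a_n\le(1+2q)b_n$ under any input distribution. To our knowledge, a factor
depending on neither $n$ nor $M_n$ has not been obtained before.

Section~II contains the entire proof of \eqref{target}. Section~III gives the
constant-factor refinement, on which that proof does not depend, and Section~IV
concludes.

\section{Exponential Tightness of the Asymptotic Bound for the BSC at All Rates}

Fix $0<p<\frac12$. We write binary $n$-tuples as $x,u,y$, without superscripts,
and denote the Hamming distance by $d(\cdot,\cdot)$. The channel law is
\begin{equation}
W(y|x)=(1-p)^n\,q^{-d(x,y)},\label{law}
\end{equation}
where $q=(1-p)/p>1$. Let the input $X$ be uniform over a code
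$\code_n\subseteq\{0,1\}^n$ of size $M_n\ge2$,\footnote{For $M_n=1$ we have
$a_n=b_n=0$, and the ratio in \eqref{target} is undefined.} and let $Y$ be the
output. As above, $a_n$ is the minimum probability of error in estimating $X$
from $Y$, and
\begin{equation}
b_n\triangleq\Pr\Big(P_{X|Y}(X|Y)<\max_{u\in\code_n}P_{X|Y}(u|Y)\Big).
\label{bdef}
\end{equation}
For $x\in\code_n$, define the sets of \emph{ties} and of \emph{strict errors} by
\begin{IEEEeqnarray*}{rCl}
\Tc_x&\triangleq&\Big\{y: d(x,y)=\min_{u\in\code_n\setminus\{x\}}d(u,y)\Big\},\\
\Nc_x&\triangleq&\Big\{y: d(x,y)>\min_{u\in\code_n\setminus\{x\}}d(u,y)\Big\}.
\end{IEEEeqnarray*}
By \eqref{law}, the codewords of largest posterior are those nearest to the
output. Thus $b_n$ and the tie probability $\delta_n$ are
\begin{equation*}
b_n=\sum_{x\in\code_n}\frac{W(\Nc_x|x)}{M_n},\qquad
\delta_n\triangleq\sum_{x\in\code_n}\frac{W(\Tc_x|x)}{M_n}.
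\end{equation*}
Here $b_n>0$, since $\Nc_x$ contains every codeword other than $x$. A
nearest-codeword decoder is optimal. When $x$ is sent, it fails on $\Nc_x$ and
succeeds outside $\Nc_x\cup\Tc_x$, so
\begin{equation}
b_n\le a_n\le b_n+\delta_n.\label{sandwich}
\end{equation}

The following statement combines \cite[Thm.~1]{zero} and \cite[Thm.~1]{ties}.

\begin{theorem}\label{main}
For any sequence of codes $\code_n\subseteq\{0,1\}^n$ with $M_n\ge2$
equiprobable codewords, used over the BSC with $0<p<\frac12$,
\begin{equation}
b_n\le a_n\le(1+qn)\,b_n.\label{linear}
\end{equation}
Consequently,
\begin{equation}
\lim_{n\to\infty}\frac1n\log\frac{a_n}{b_n}=0
\le\limsup_{n\to\infty}\frac1n\log M_n.\label{limit}
\end{equation}
\end{theorem}

The idea is that every tie lies next to a strict error that is only $q$ times
less likely.

\begin{IEEEproof}
Fix $x\in\code_n$. Given $y\in\Tc_x$, choose a codeword $u\ne x$ with
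$d(u,y)=d(x,y)$. Then $y$ agrees with $x$ in exactly half of the positions where
$x$ and $u$ differ, and hence in at least one of them. Flip $y$ in one such
position and call the result $f(y)$. The flip raises the distance to $x$ by one
and lowers the distance to $u$ by one, so
$$f(y)\in\Nc_x\quad\text{and}\quad W(y|x)=q\,W(f(y)|x).$$
Since $y$ and $f(y)$ differ in a single position, each element of $\Nc_x$ has at
most $n$ preimages under $f$. Therefore
$$W(\Tc_x|x)=q\sum_{y\in\Tc_x}W(f(y)|x)\le qn\,W(\Nc_x|x).$$
Averaging over $x$ gives $\delta_n\le qn\,b_n$, which together with
\eqref{sandwich} proves \eqref{linear}. Finally, \eqref{limit} follows because
$\frac1n\log(1+qn)\to0$ and $\log M_n\ge0$.
\end{IEEEproof}

\section{Tightness up to a Constant Factor Under Arbitrary Input Distributions}

Now let $X$ have any distribution $P_X$ with support
$\code_n\subseteq\{0,1\}^n$, and write $P(x,y)\triangleq P_X(x)W(y|x)$. We keep
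$a_n$ for the minimum error probability and \eqref{bdef} as the definition of
$b_n$. The tie probability $\delta_n$ is now the probability that $X$ is one of
at least two maximizers of $P(\cdot,Y)$. For uniform $P_X$, this agrees with
Section~II.

\begin{theorem}\label{const}
For the BSC with $0<p<\frac12$, any blocklength $n$ and any input distribution
on $\{0,1\}^n$,
\begin{equation*}
b_n\le a_n\le(1+2q)\,b_n.
\end{equation*}
\end{theorem}

We first explain where the saving comes from. The proof of Theorem~\ref{main}
uses one flip per tie and allows $n$ ways of undoing it. If ties are broken by a
fixed ordering of the codewords, however, a step toward the decoded word $u$
leaves the decision unchanged. The flipped output then reveals $u$, and the
number of ways to undo the flip is at most twice the number of ways to make it.

Each ingredient has a precedent. Ties are grouped by their first competing
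codeword in \cite{ties,prior}. The stability of the decision is a variant of the
classical monotone structure of coset leaders \cite{pw,hkl}. The count in Step~4
below is Sperner's double count between adjacent layers of the cube
\cite{sperner}, and for equal priors it yields the same ratio as the pairwise
computation in \cite{zero}. A continuous analogue is Nazarov's comparison of the
Gaussian perimeter of a convex set with the mass on its outward normals
\cite{nazarov}.

\begin{IEEEproof}[Proof of Theorem~\ref{const}]
\begin{enumerate}
\item \emph{Reduction to one decoding region.}
List the codewords in an order of non-increasing $P_X$, and let $e(y)$ be the
first maximizer of $P(\cdot,y)$ in this list. This is a maximum
\emph{a posteriori} decoder, so its error probability is $a_n$. For distinct
$x,u\in\code_n$, split the decoding region of $u$ into
\begin{IEEEeqnarray*}{rCl}
\Tc_{x,u}&\triangleq&\{y: e(y)=u,\ P(x,y)=P(u,y)\},\\
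\Nc_{x,u}&\triangleq&\{y: e(y)=u,\ P(x,y)<P(u,y)\}.
\end{IEEEeqnarray*}
Summing over ordered pairs of distinct codewords gives
\begin{IEEEeqnarray*}{rCl}
b_n&=&\sum_{x\ne u}P_X(x)\,W(\Nc_{x,u}|x),\\
a_n-b_n&=&\sum_{x\ne u}P_X(x)\,W(\Tc_{x,u}|x)\ge0.
\end{IEEEeqnarray*}
It is therefore enough to show that
\begin{equation}
W(\Tc_{x,u}|x)\le2q\,W(\Nc_{x,u}|x).\label{pair}
\end{equation}
Fix $x\ne u$. We may assume that $\Tc_{x,u}$ is not empty. Then $u$ precedes $x$
in the list, so $P_X(u)\ge P_X(x)$.

\item \emph{The form of a tie.}
Let $\Sc$ be the set of positions where $x$ and $u$ differ. Suppose that, within
$\Sc$, an output $y\in\Tc_{x,u}$ agrees with $x$ in $k$ positions and with $u$
in $\ell$ positions. Then $d(u,y)-d(x,y)=k-\ell$, and by \eqref{law},
$$k+\ell=|\Sc|\ge1,\qquad q^{k-\ell}=\frac{P_X(u)}{P_X(x)}\ge1.$$
Hence $k$ and $\ell$ are the same for all $y\in\Tc_{x,u}$. Moreover, $k\ge\ell$
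and $k\ge1$, so $\ell+1\le2k$.

\item \emph{A flip preserves the decision.}
Obtain $y'$ from $y\in\Tc_{x,u}$ by flipping any one of the $k$ positions of
$\Sc$ where $y$ agrees with $x$. This multiplies $P(u,\cdot)$ by $q$, and it
multiplies $P(v,\cdot)$ by at most $q$ for every codeword $v$. Thus $u$ is still
a maximizer, and the codewords preceding $u$ are still strictly worse, which
means that $e(y')=u$. As $P(x,\cdot)$ is divided by $q$, we get
$$y'\in\Nc_{x,u}\quad\text{and}\quad W(y|x)=q\,W(y'|x).$$

\item \emph{Counting the flips.}
Consider all pairs $(y,y')$ formed in Step~3. Each $y\in\Tc_{x,u}$ occurs in
exactly $k$ of them. Each $y'$ occurs in at most $\ell+1$, because the flipped
position is one of the $\ell+1$ positions of $\Sc$ where $y'$ agrees with $u$.
Summing $W(y|x)=q\,W(y'|x)$ over the pairs yields
$$k\,W(\Tc_{x,u}|x)\le q(\ell+1)\,W(\Nc_{x,u}|x).$$
Since $\ell+1\le2k$, this proves \eqref{pair}.
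\end{enumerate}
\end{IEEEproof}

The same count controls the tie probability. Previously,
$\delta_n\le2q(M_n-1)b_n$ \cite{zero} and $\delta_n\le qn\,b_n$ \cite{ties} were
known for equiprobable codewords, and $\delta_n\le2qn\,b_n$ \cite{prior} in
general.

\begin{corollary}\label{tiecor}
For the BSC with $0<p<\frac12$ and any input distribution, $\delta_n\le4q\,b_n$.
If the input is uniform over $M_n\ge2$ codewords, then $\delta_n\le2q\,b_n$.
\end{corollary}

\begin{IEEEproof}
Outputs with a unique maximizer contribute to neither $\delta_n$ nor $a_n-b_n$.
An output with $s\ge2$ maximizers, each of joint probability $m$, contributes
$sm$ to $\delta_n$ and $(s-1)m$ to $a_n-b_n$. Hence
$\delta_n\le2(a_n-b_n)\le4q\,b_n$.

For a uniform input, \eqref{pair} holds for every ordering of the code. Given
$x$, take an ordering in which $x$ is last. Then $\Tc_x$ and $\Nc_x$ are the
disjoint unions over $u\ne x$ of $\Tc_{x,u}$ and $\Nc_{x,u}$, respectively.
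Summing \eqref{pair} over $u$ gives $W(\Tc_x|x)\le2q\,W(\Nc_x|x)$, an inequality
that no longer involves the ordering. Averaging over $x$ finishes the proof.
\end{IEEEproof}

\begin{remark}\label{sharp}
Take the equiprobable code $\{00,11\}$, padded with zeros to any length $n\ge2$.
It has $b_n=p^2$, $\delta_n=2p(1-p)$ and $a_n=p$, so that
$$\delta_n=2q\,b_n\quad\text{and}\quad a_n=(1+q)\,b_n.$$
The second bound of Corollary~\ref{tiecor} is thus attained for every
$0<p<\frac12$ and $n\ge2$, and the factor in Theorem~\ref{const} cannot be
lowered below $1+q$.
\end{remark}

\section{Conclusion}

For equiprobable codewords on the BSC with $0<p<\frac12$, the exponential
tightness of the asymptotic generalized Poor-Verd\'u bound rests on two facts:
each tie is adjacent to a strict error, and each output has $n$ neighbors.
Counting within decoding regions replaces $n$ by $2$ and accommodates any input
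distribution. By Theorem~\ref{const} and Remark~\ref{sharp}, the supremum of
$a_n/b_n$ over all blocklengths and all inputs with $b_n>0$ lies between $1+q$
and $1+2q$. We have not determined its exact value.

\end{document}
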